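# Tradeoffs in Inductive Inference by Probabilistic Popperian and Reliable Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain and Ngo Manguelle found the exact rate at which machines obeying Popper's refutability principle can exchange anomalies for mind changes. Their theorem is strengthened here to machines which toss coins and may fail. The same rate is shown to hold whenever the probability of failure is below a positive constant depending only on the anomaly and mind change bounds. For every success probability, the number of mind changes needed to remove both the anomalies and the randomness from a Popperian machine is determined exactly. The remaining tradeoffs for Popperian machines are determined within an absolute constant factor. Finally, the two questions on reliable machines left open by those authors are answered.

## 1 Introduction

A scientist observes the values $f(0),f(1),\ldots$ of an unknown function and occasionally proposes a program for it. In Gold's model [13] she succeeds if her proposals settle on a correct program. Case and Smith [6] measure her performance by two quantities: the number $a$ of *anomalies* in the last program, and the number $b$ of *mind changes* made before reaching it.

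A wrong program which halts on every input can always be refuted by experiment. A machine which proposes only such total programs is called *Popperian*. Case, Jain and Ngo Manguelle [5] classified the criteria arising from this restriction and from three weaker forms of it. Their tradeoff theorem says that, under any of the four restrictions, bounds $(a,b)$ can always be exchanged for bounds $(a',b')$ if and only if

$$b'+1\ \ge\ (b+1)\,q,\qquad\text{where } q=\left\lceil \frac{a+1}{a'+1}\right\rceil. \tag{1}$$

That theorem assumes that the given machine never fails on the class being learned. We assume only that it succeeds with probability at least $p$ on each function in the class.

Section 4 shows that the conclusion survives this weakening. There is a $\delta(a,b)>0$ such that (1) remains the exact condition for deterministic simulation whenever $p\ge1-\delta(a,b)$. If the simulating machine need only succeed with probability $p'$, the exact condition becomes $b'+1\ge p'(b+1)q$ (Corollary 1). The difficulty is to merge many approximate programs without adding a single anomaly. Majority voting does not do this: three programs with two errors each can have a majority with three errors.

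Section 5 treats Popperian machines with arbitrary $p$. Corollary 2 gives the tradeoff among all six parameters within a factor of 8. Corollary 3 gives the exact condition for simulation by a deterministic machine with no anomalies and $n$ conjectures. The condition is $p>\theta(a,b,n)$, where $\theta$ is the value of an explicit finite game. In particular,

$$\theta(a,0,n)=\left(2^{-n}\sum_{k=0}^n\binom nk\left\lceil\frac{k+1}{a+1}\right\rceil\right)^{-1}.$$

Also, the $(a+1)(b+1)$ conjectures prescribed by (1) suffice exactly when

$$1-p<\Big(\sum_{j=0}^{b+1}2^{j(a+1)}\Big)^{-1}.$$

The classification in [5] ends with two open questions about *reliable* machines, which never converge to a bad program. Section 6 answers both in the negative. In particular, reliability on the recursive functions has the same learning power as the requirement that, on each recursive function, almost all outputs be total programs.

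Pitt and Smith [15] compared probabilistic machines and teams when mind changes are unlimited, and Velauthapillai [16] studied them under resource bounds. With bounded mind changes, the exact probability thresholds known to us concern programs without anomalies. Freivalds [12] found the threshold $2/3$ for machines with no mind changes, and Daley and Kalyanasundaram [8] found $6/7$ for one mind change. More mind changes are considered in [9, 17], and Popperian machines without mind changes in [3, 10]. Our formulas give $2/3$ and $6/7$ when $a=0$, and we claim no novelty for the anomaly-free values.

## 2 Preliminaries

$N$ is the set of natural numbers, $\mathcal T$ the set of total functions from $N$ to $N$, and $\mathcal R$ the set of recursive members of $\mathcal T$. We fix an acceptable programming system $\varphi$ with a complexity measure $\Phi$. A program $i$ is *total* if $\varphi_i$ is total.

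For partial functions, $g=^a f$ says that $g$ and $f$ differ on at most $a$ arguments, and $g=^*f$ that they differ on finitely many. An argument at which just one of them is defined counts as a difference. We write $f[n]$ for the sequence $f(0),\ldots,f(n-1)$. The letters $\sigma,\tau$ denote finite sequences, and $|\sigma|$ is the length of $\sigma$.

Unless stated otherwise, $a,b,a',b'\in N$, the numbers $p,p'$ lie in $(0,1]$, and $q$ is as in (1). Note that $q=1+\lfloor a/(a'+1)\rfloor$.

## 3 Learning Paradigms

### 3.1 Deterministic Function Identification

A *learning machine* is a total computable map $\mathbf M$ from finite sequences to $N\cup\{?\}$ which never returns to ? after giving a number. Its first numerical output on $f$ is its first *conjecture*. Each later change of output is a *mind change* and produces the next conjecture.

**Definition 1** [4, 6, 13] Let $a\in N\cup\{*\}$.

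(a) $\mathbf M$ $\mathbf{Ex}^a_b$-*identifies* $f$ if it makes between $1$ and $b+1$ conjectures on $f$, and the last one, $i$, satisfies $\varphi_i=^af$. When $b$ is omitted, any finite number of mind changes is allowed.

(b) $\mathbf M$ $\mathbf{Bc}^a$-*identifies* $f$ if $\varphi_{\mathbf M(f[n])}=^af$ for almost all $n$.

The name of a criterion also denotes the collection of classes $\mathcal S$ all of whose members are identified by a single machine. An omitted superscript is $0$. Every $\mathbf{Ex}^*$-identified function is recursive.

### 3.2 Popperian Function Identification

**Definition 2** [5] $\mathbf M$ is *Popperian* if all its conjectures, on all inputs, are total. It is *$*$-Popperian on $\mathcal C$* if, for each $f\in\mathcal C$, only finitely many $n$ make $\mathbf M(f[n])$ a nontotal program. The prefixes $\mathbf P$ and $\mathbf P^*_{\mathcal C}$ add these respective requirements to a criterion. The prefix $\mathbf T$ requires that all conjectures made on the identified function be total.

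We call $\mathbf{PEx}$, $\mathbf{TEx}$, $\mathbf P^*_{\mathcal T}\mathbf{Ex}$ and $\mathbf P^*_{\mathcal R}\mathbf{Ex}$ the *restricted criteria*. Let $\mathbf I$ be restricted, and let $\mathbf J$ be restricted or $\mathbf{Ex}$. The pair $(\mathbf I,\mathbf J)$ is *admissible* if $\mathbf I=\mathbf{PEx}$, or $\mathbf J\in\{\mathbf I,\mathbf{Ex}\}$, or the pair is $(\mathbf P^*_{\mathcal T}\mathbf{Ex},\mathbf P^*_{\mathcal R}\mathbf{Ex})$.

**Theorem 1** [5, Corollary 2] *For admissible $(\mathbf I,\mathbf J)$, $\ \mathbf I^a_b\subseteq\mathbf J^{a'}_{b'}$ iff $b'+1\ge(b+1)q$.*

### 3.3 Probabilistic Function Identification

A *probabilistic machine* is a computable map $\mathbf M(\rho,\sigma)$, where $\rho$ is a binary string of length $|\sigma|$. For each infinite sequence $\omega$ of coin tosses, the *run* $\mathbf M^\omega(\sigma)=\mathbf M(\omega[|\sigma|],\sigma)$ must be a learning machine. The coins are fair and independent.

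Using one coin per datum is no restriction, since a machine may lag behind its input. By rejection sampling, a machine can draw from any finite distribution with rational probabilities.

**Definition 3** (cf. [10, 12]) $\mathcal S\in\mathbf I^a_b\langle p\rangle$ if there is a probabilistic machine $\mathbf M$ such that, for every $f\in\mathcal S$,
$$\Pr[\mathbf M^\omega\ \ \mathbf I^a_b\text{-identifies } f]\ge p .$$
For $\mathbf I=\mathbf{PEx}$, every run must be Popperian. For $\mathbf I=\mathbf P^*_{\mathcal C}\mathbf{Ex}$, every run must be $*$-Popperian on $\mathcal C$.

## 4 Relating Probabilistic Classes with Deterministic Classes

We first develop a way of merging programs. The Helly theorem for Hamming balls of Alon, Jin and Sudakov [2] gives a suitable merged word when the inputs are finite words known in full. Here the merged function must be computed one value at a time, and some of the programs may diverge. We use a different argument, related in spirit to the sunflower lemma [11].

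Consider a finite set $\Omega$ of *voters* with a rational probability distribution $\mu$. In round $x=0,1,\ldots$ each voter $w$ either abstains or names a value $w(x)\in N$. A *rule* then chooses a value $g(x)$, knowing only $\mu$ and the votes of rounds $\le x$.

A *dissent* of $w$ is a pair $(x,w(x))$ such that $w$ votes in round $x$ and $w(x)\ne g(x)$. Let $D_L(w)$ consist of the first $L$ dissents of $w$, or all of them if there are fewer.

**Lemma 1** *From $d\ge1$ and $L\ge0$ one can compute a rational $\varepsilon(d,L)\in(0,1]$ and a computable rule with the following property. For all $\Omega$ and $\mu$, all sequences of votes, and every set $S$ of at most $d$ pairs,*
$$\mu\{w\mid D_L(w)\cap S=\emptyset\}\ge\varepsilon(d,L).$$

PROOF. We use induction on $L$, starting with $\varepsilon(d,0)=1$. For $L\ge1$ put
$$\varepsilon'=\varepsilon(d,L-1),\qquad \eta=\frac{\varepsilon'}{2d},\qquad k=\lceil 2/\eta\rceil,\qquad H=\lceil 2L/\eta\rceil .$$
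Define $K_1=1$ and $K_{r+1}=1+(H+1)K_r$. Let $K=K_k$ and $\gamma=(\eta/4)^K$.

Let $C_t$ be the set of voters with no dissent in rounds $<t$, and let $m_t=\mu(C_t)$. Let $D^t(w)$ consist of the members of $D_L(w)$ from rounds $<t$. Call a probability distribution $\nu$ on $\Omega$ *spread at time $t$* if

(i) $\nu(C_t)=0$, and $\gamma\,\nu(w)\le\mu(w)$ for all $w$;

(ii) $\nu\{w\mid s\in D^t(w)\}\le\eta$ for every pair $s$.

These are finitely many rational linear constraints. So before round $t$ we can decide whether a spread distribution exists, and find a rational one if it does.

The rule is as follows. As long as no spread distribution has been found, $g(t)$ is the least value receiving the greatest weight of votes from $C_t$. At the first time $T$ at which a spread distribution $\nu$ exists, the rule starts the rule for $(d,L-1)$, with weights $\nu$, on rounds $T,T+1,\ldots$.

**Claim 1** *If no distribution is spread at any time $\le t$, then $m_t\ge\gamma$.*

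PROOF. Assume the hypothesis. We first show that
$$u<t\ \text{ and }\ m_u\ge2\gamma\quad\Longrightarrow\quad m_{u+1}\ge(\eta/2)\,m_u. \tag{2}$$
If (2) failed, the set $G=C_u-C_{u+1}$ would have weight greater than $m_u/2\ge\gamma$. Its members dissent for the first time in round $u$. No value receives more weight from $C_u$ than $g(u)$ does, and $g(u)$ receives at most $m_{u+1}<(\eta/2)m_u$. Hence $\mu(\cdot\mid G)$ would be spread at time $u+1$. This proves (2).

Suppose now that $m_t<\gamma$. Let $t_0=0$, and let $t_i$ be the least $u$ with $m_u\le m_{t_{i-1}}/2$. By induction on $i\le K$, the time $t_i$ exists, $t_i\le t$, and $m_{t_i}\ge(\eta/4)^i$. Indeed, the induction hypothesis gives $m_{t_{i-1}}/2\ge2\gamma>m_t$. Thus $t_i\le t$, and (2) applies with $u=t_i-1$.

For $1\le i\le K$ let $G_i=C_{t_{i-1}}-C_{t_i}$, so that $\mu(G_i)\ge\gamma$. Call a pair $s$ *heavy for $i$* if
$$\mu\big(\{w\mid s\in D^t(w)\}\ \big|\ G_i\big)>\eta/2 .$$
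Each $D^t(w)$ has at most $L$ elements, so at most $H$ pairs are heavy for $i$. All of them come from rounds $\ge t_{i-1}$.

Call a nonempty set $Y\subseteq\{1,\ldots,K\}$ *separated* if no pair from a round $<t_{\max Y}$ is heavy for two members of $Y$. We show that any $K_r$ consecutive indices include a separated set of size $r$. This is trivial for $r=1$.

Given $K_{r+1}$ consecutive indices, let $i$ be the first, and cut the others into $H+1$ intervals of length $K_r$. Associate with an interval $[j,j']$ the rounds in $[t_{j-1},t_{j'})$. These sets of rounds are disjoint, so one of them contains no pair heavy for $i$. Choose a separated set $Y$ of size $r$ in the corresponding interval. Any pair which is heavy for a member of $Y$ and comes from a round $<t_{\max Y}$ lies in the associated rounds. Hence $Y\cup\{i\}$ is separated.

Finally, take a separated set $Y$ of size $k$, and let $\nu$ be the average of the distributions $\mu(\cdot\mid G_i)$ for $i\in Y$. At time $t_{\max Y}\le t$, condition (i) holds. The probability in (ii) is at most $1/k+\eta/2\le\eta$. So $\nu$ is spread, a contradiction. ∎ (Claim 1)

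If no spread distribution is ever found, Claim 1 shows that the voters who never dissent have weight at least $\gamma$.

Otherwise consider $T$ and $\nu$. By induction, with $\nu$-probability at least $\varepsilon'$, the first $L-1$ dissents of $w$ from round $T$ onward avoid $S$. By (ii), $D^T(w)$ meets $S$ with $\nu$-probability at most $d\eta=\varepsilon'/2$. Every voter in the support of $\nu$ dissents before round $T$, so $D_L(w)$ contains at most $L-1$ dissents from round $T$ onward. Thus $D_L(w)$ avoids $S$ with $\nu$-probability at least $\varepsilon'/2$. By (i), we may take $\varepsilon(d,L)=\gamma\varepsilon'/2$. ∎

**Lemma 2** *From $a$ one can compute a rational $\beta_a\in(0,1/3]$ and an algorithm with the following property. Given a finite list of programs with rational weights summing to $1$, the algorithm returns a program $e$, called their* centre, *such that:*

*(a) if the nontotal programs have weight at most $\beta_a$, then $e$ is total;*

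*(b) for every $f\in\mathcal T$, if the total programs $i$ with $\varphi_i=^af$ have weight at least $1-\beta_a$, then $\varphi_e=^af$.*

PROOF. Let $d=a+1$ and $\beta_a=\varepsilon(d,d)/(d+2)$. The entries of the list are the voters. In round $x$, run them in parallel on input $x$ until those which have halted have weight at least $1-\beta_a$. These vote for their outputs, and the others abstain. On input $x$, program $e$ plays rounds $0,\ldots,x$ by the rule of Lemma 1 for $(d,d)$ and outputs $g(x)$. Part (a) follows.

Assume the hypothesis of (b), so that $g$ is total. Suppose $g$ differs from $f$ at $d$ or more places, and let $x_1<\cdots<x_d$ be the first $d$. Put $S=\{(x_i,f(x_i))\mid 1\le i\le d\}$.

Discard the voters which abstain in some round $x_i$, and those which are not total programs with at most $a$ errors on $f$. The discarded weight is at most $(d+1)\beta_a<\varepsilon(d,d)$. So some remaining voter $w$ has $D_d(w)\cap S=\emptyset$.

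*Case 1: $w$ has at least $d$ dissents in rounds $\le x_d$.*

A dissent in these rounds which agrees with $f$ belongs to $S$. Hence all $d$ members of $D_d(w)$ are errors of $w$.

*Case 2: $w$ has fewer than $d$ dissents in rounds $\le x_d$.*

All these dissents lie in $D_d(w)$. If $w(x_i)=f(x_i)$, then $(x_i,f(x_i))$ is one of them and also lies in $S$, which is impossible. Hence $w$ errs at every $x_i$.

In both cases $w$ has more than $a$ errors, a contradiction. ∎

Put $\delta(a,b)=\frac12(\beta_a/2)^{b+1}$. The next theorem removes a failure probability of this size at no cost in either anomalies or mind changes.

**Theorem 2** *Let $\mathbf I$ be a restricted criterion and let $p\ge1-\delta(a,b)$. Then $\mathbf I^a_b\langle p\rangle=\mathbf I^a_b$.*

PROOF. Only the inclusion from left to right needs proof. Let $\mathbf M$ witness $\mathcal S\in\mathbf I^a_b\langle p\rangle$. Write $\beta=\beta_a$, $\ \alpha_j=\frac12(\beta/2)^{j-1}$, and $\delta=\delta(a,b)=\alpha_{b+2}$. Let $A_j(\sigma)$ be the set of coin strings of length $|\sigma|$ with which $\mathbf M$ makes at least $j$ conjectures on $\sigma$.

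On input $f$, a deterministic machine $\mathbf M'$ attempts steps $1,\ldots,b+2$ in order. While waiting, it repeats its previous output, which is initially ?.

> Begin step $j$
>
> 1. Read further data until $\Pr[A_j(f[n])]>\alpha_j$.
> 2. If $j\le b+1$, list the $j$-th conjectures of the strings in $A_j(f[n])$, with equal weights, and output their centre.
> 3. If $j=b+2$, output a fixed total program.
>
> End step $j$

Suppose the last step completed on $f$ is $j\le b+1$. Since step $j+1$ waits forever,
$$\Pr[\mathbf M^\omega\text{ makes more than } j \text{ conjectures on } f]\le\alpha_{j+1}. \tag{3}$$

Let $f\in\mathcal S$. Step 1 is completed, because $p>1/2$. Step $b+2$ is not completed, because runs with $b+2$ conjectures fail. So $\mathbf M'$ makes at most $b$ mind changes. Let $j$ be its last completed step.

The final conjecture of a successful run is total under each restricted criterion. For $\mathbf P^*_{\mathcal C}\mathbf{Ex}$ this uses $f\in\mathcal R\subseteq\mathcal C$. By (3), among the runs used at step $j$, those which fail or make another conjecture form a fraction at most $(\delta+\alpha_{j+1})/\alpha_j\le\beta$. By Lemma 2(b), $\mathbf M'$ $\mathbf{Ex}^a_b$-identifies $f$.

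It remains to check that $\mathbf M'$ obeys the restriction. In each case we apply Lemma 2(a).

*Case 1: $\mathbf I=\mathbf{PEx}$.* All listed programs are total, on every input. So every centre is total.

*Case 2: $\mathbf I=\mathbf{TEx}$.* On $f\in\mathcal S$, nontotal conjectures come only from failing runs. At any step $j\le b+1$ their weight is at most $\delta/\alpha_j\le\beta$. So every centre output on $f$ is total.

*Case 3: $\mathbf I=\mathbf P^*_{\mathcal C}\mathbf{Ex}$.* Let $f\in\mathcal C$. If $\mathbf M'$ completes no step, or completes step $b+2$, the requirement holds on $f$. Otherwise let $j$ be its last completed step. A run whose $j$-th conjecture is nontotal must make another conjecture. By (3), such runs have weight at most $\alpha_{j+1}/\alpha_j\le\beta$ in the list. So the final output of $\mathbf M'$ is total. ∎

We next allow the simulating machine to toss coins.

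**Proposition 1** *Let $\mathbf J\in\{\mathbf{PEx},\mathbf{Ex}\}$, $m\ge1$ and $pm\le b+1$. Then $\mathbf J^a_{m-1}\subseteq\mathbf J^a_b\langle p\rangle$.*

PROOF. We may assume $m>b+1$. Choose uniformly a set $Y\subseteq\{1,\ldots,m\}$ of size $b+1$. Copy the $j$-th conjecture of the given machine only when $j\in Y$. Its final conjecture is copied with probability $(b+1)/m\ge p$. ∎

The following lower bound adapts the step functions of [5, Theorem 10].

**Theorem 3** *For each $a$ and $m\ge1$ there is a class $\mathcal S_{a,m}\in\mathbf{PEx}^a_{m-1}$ such that $\mathcal S_{a,m}\in\mathbf{Ex}^{a'}_{b'}\langle p'\rangle$ implies $b'+1\ge p'mq$.*

PROOF. Call $x$ a *switch* of $f$ if $f(x)$ is even and either no even value occurs before $x$, or the latest such value differs from $f(x)$. Let $\mathcal S_{a,m}$ consist of the functions with between $1$ and $m$ switches and at most $a$ odd values after the last switch. At each switch $x$, conjecture $f[x]$ followed by the constant $f(x)$. This shows that $\mathcal S_{a,m}\in\mathbf{PEx}^a_{m-1}$.

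Let $\mathbf M$ witness $\mathcal S_{a,m}\in\mathbf{Ex}^{a'}_{b'}\langle p'\rangle$. Let $X(\sigma)$ be the expectation of the minimum of $b'+1$ and the number of conjectures made on $\sigma$. Fix $\zeta>0$. Starting with the empty sequence, we extend $\sigma$ in $m$ groups of $q$ rounds. The construction need not be effective.

In each round, let $P$ be the finite set of programs output so far on $\sigma$ by all runs, and choose an extension $f$ of $\sigma$ as follows.

- In the first round of a group, choose an even $y$ not occurring in $\sigma$ such that no member of $P$ computes a finite variant of the constant $y$. Let $f$ be $\sigma$ followed by the constant $y$.
- In each other round of the group, append $a'+1$ odd values, each different from all values computed at that argument by members of $P$. Then continue with the same constant $y$.

Since $(q-1)(a'+1)\le a$, we have $f\in\mathcal S_{a,m}$. No $i\in P$ satisfies $\varphi_i=^{a'}f$. So every run which succeeds on $f$ makes a further conjecture after $\sigma$, and this is among its first $b'+1$ conjectures. Hence $\lim_nX(f[n])\ge X(\sigma)+p'$.

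Replace $\sigma$ by an initial segment of $f$ which reaches into the new constant tail and increases $X$ by at least $p'-\zeta$. After all rounds, $b'+1\ge mq(p'-\zeta)$. Let $\zeta$ tend to $0$. ∎

Together these results strengthen Theorem 1.

**Corollary 1** *Let $p\ge1-\delta(a,b)$, and let $(\mathbf I,\mathbf J)$ be admissible.*

*(a) $\mathbf I^a_b\langle p\rangle\subseteq\mathbf J^{a'}_{b'}$ iff $b'+1\ge(b+1)q$.*

*(b) If $\mathbf J\in\{\mathbf{PEx},\mathbf{Ex}\}$, then $\mathbf I^a_b\langle p\rangle\subseteq\mathbf J^{a'}_{b'}\langle p'\rangle$ iff $b'+1\ge p'(b+1)q$.*

PROOF. Part (a) follows from Theorems 1 and 2. It gives $\mathbf I^a_b\langle p\rangle\subseteq\mathbf J^{a'}_{(b+1)q-1}$, so Proposition 1 proves sufficiency in (b). For necessity, apply Theorem 3 to $\mathcal S_{a,b+1}\in\mathbf{PEx}^a_b\subseteq\mathbf I^a_b\langle p\rangle$. ∎

## 5 Relating Popperian Classes at Arbitrary Probabilities

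Fix $a$ and $b$, and put $Z=(b+1)(a+2)$. The numbers $0,\ldots,Z$ are called *positions*. A position is *active* if it is not a multiple of $a+2$.

Let $\mathbf M$ be a probabilistic machine whose runs are Popperian. Suppose a run has made $j$ conjectures on $\sigma$, and its current conjecture, if any, has $e$ errors on $\sigma$. Its position on $\sigma$ is
$$z=\begin{cases}0,&\text{if } j=0;\\ (j-1)(a+2)+1+\min(e,a+1),&\text{if } 1\le j\le b+1;\\ Z,&\text{if } j>b+1.\end{cases}$$
The position is computable, because all conjectures are total. It never decreases as $\sigma$ is extended. A run which $\mathbf{Ex}^a_b$-identifies $f$ is in an active position on almost all $f[n]$.

Both simulations in this section use the following deterministic *voting machine*. Its parameters are positive integers $n,d$, a positive rational $r<p$, and nonnegative rational voting weights specified later. It attempts phases $0,\ldots,n$ in order.

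> Begin phase $t$
>
> 1. Read data until reaching a segment $\sigma_t$ on which the active runs have probability greater than $r$. If $t=n$, make no further conjectures.
> 2. Conjecture the following function $g_t$. Below $|\sigma_t|$ it agrees with $\sigma_t$. Elsewhere it takes the least value of greatest weight in a vote among the current conjectures of the coin strings active on $\sigma_t$.
> 3. Wait until the data exhibit $d$ errors of $g_t$.
>
> End phase $t$

This machine is Popperian and makes at most $n$ conjectures. We use two facts about it.

(A) If $\mathbf M$ identifies $f$ with probability at least $p$, each search in step 1 ends. So either the voting machine $\mathbf{Ex}^{d-1}_{n-1}$-identifies $f$, or all of $\sigma_0,\ldots,\sigma_n$ exist.

(B) Each error $x$ of $g_t$ satisfies $x\ge|\sigma_t|$, and the voters which are wrong at $x$ carry at least half of the voting weight.

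We write $z_t$ for the position of a random run on $\sigma_t$.

**Theorem 4** $\mathbf{PEx}^a_b\langle p\rangle\subseteq\mathbf{PEx}^{a'}_{n-1}$ *for* $n=\lfloor2(b+1)(q+1)/p\rfloor$.

PROOF. Use equal voting weights and $d=a'+1$. Choose $r<p$ with $(n+2)r>2(b+1)(q+1)$. For a position $z=j(a+2)+i$ with $0\le i\le a+1$, put
$$\psi(z)=j(a+d)+\max(i-1,0).$$
This function is nondecreasing. Passing from an active position to the next multiple of $a+2$ raises it by at least $d$.

Suppose $\sigma_0,\ldots,\sigma_n$ all exist. Consider a run, active on $\sigma_t$, whose conjecture is wrong at $k$ of the $d$ points found in phase $t$. By $\sigma_{t+1}$, either it is still active with the same conjecture and at least $k$ more errors, or it has reached or passed the next multiple of $a+2$. In both cases $\psi$ rises by at least $k$.

By (B), $\mathbb E\psi(z_{t+1})\ge\mathbb E\psi(z_t)+dr/2$. On $\sigma_n$ the active runs have probability greater than $r$, so
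$$ndr/2\ \le\ \mathbb E\psi(z_n)\ \le\ (b+1)(a+d)-dr .$$
Since $a/d<q$, this contradicts the choice of $r$. The theorem follows from (A). ∎

**Corollary 2** *Let $\mathbf J\in\{\mathbf{PEx},\mathbf{Ex}\}$. For the inclusion $\mathbf{PEx}^a_b\langle p\rangle\subseteq\mathbf J^{a'}_{b'}\langle p'\rangle$,*
$$b'+1\ge p'q\left\lfloor\frac{b+1}{p}\right\rfloor\ \text{ is necessary, and }\ b'+1\ge 2p'(q+1)\,\frac{b+1}{p}\ \text{ is sufficient.}$$
*The two bounds differ by a factor of at most $8$.*

PROOF. Let $m=\lfloor(b+1)/p\rfloor$. By Proposition 1, $\mathcal S_{a,m}\in\mathbf{PEx}^a_b\langle p\rangle$, so Theorem 3 gives necessity. Theorem 4 and Proposition 1 give sufficiency. For the last assertion, use $q+1\le2q$ and $(b+1)/p\le 2m$. ∎

When all anomalies are to be removed, the exact answer is the value of a game.

**Definition 4** Let $n\ge1$. A player has a token, initially at position $0$. At each time $t=0,\ldots,n$ the following happens.

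1. If the position is inactive and less than $Z$, she may *start*, which advances the token by one.
2. She is *active at time $t$* if the position is now active.
3. If $t<n$, a fair coin is tossed. On heads, a token in an active position advances by one.

A *policy* specifies her decisions as a function of the earlier tosses. We let $\theta(a,b,n)$ be the maximum, over probability distributions on policies, of
$$\min_{0\le t\le n}\Pr[\text{she is active at time } t].$$

There are finitely many policies. So $\theta(a,b,n)$ is a rational number, computable by linear programming and attained by a rational distribution.

The next proof weights each voter by a difference of game values. This idea comes from the binomial weights and binning algorithms for prediction with expert advice [7, 1].

**Theorem 5** *If $p>\theta(a,b,n)$, then $\mathbf{PEx}^a_b\langle p\rangle\subseteq\mathbf{PEx}^0_{n-1}$.*

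PROOF. Write $\theta=\theta(a,b,n)$. By the minimax theorem there are rationals $\lambda_0,\ldots,\lambda_n\ge0$, with sum $1$, such that a player who earns $\lambda_t$ for being active at time $t$ has optimal expected earnings $\theta$.

Let $V_t(z)$ be her optimal expected earnings from time $t$ onward, if she enters that time at position $z$. Then $V_0(0)=\theta$, $V_{n+1}=0$, $V_t(Z)=0$, and
$$V_t(z)=\begin{cases}\lambda_t+\frac12\big(V_{t+1}(z)+V_{t+1}(z+1)\big),&\text{if } z \text{ is active};\\ \max\big(V_{t+1}(z),\,V_t(z+1)\big),&\text{if } z<Z \text{ is inactive}.\end{cases}$$

Each $V_t$ is nonincreasing, by backward induction on $t$. Indeed, if $V_{t+1}$ is nonincreasing, the recursion gives $V_t(y)\le\lambda_t+V_{t+1}(y)$ for all $y$. For active $z$ we therefore have $V_t(z)\ge\lambda_t+V_{t+1}(z+1)\ge V_t(z+1)$. For inactive $z<Z$ the inequality is immediate.

Use the voting machine with $d=1$ and $\theta<r<p$. In phase $t$, give a coin string in active position $z$ the weight
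$$\Delta_t(z)=V_{t+1}(z)-V_{t+1}(z+1)\ge0 .$$
Put $\Delta_t(z)=0$ for inactive $z$.

Suppose $\sigma_0,\ldots,\sigma_n$ all exist, and let $t<n$. Every run has $z_{t+1}\ge z_t$. An active run which is wrong at the error found in phase $t$ has $z_{t+1}\ge z_t+1$. By (B),
$$\mathbb EV_{t+1}(z_{t+1})\le\mathbb EV_{t+1}(z_t)-\tfrac12\mathbb E\Delta_t(z_t).$$
The recursion and the choice of $\sigma_t$ give
$$\mathbb EV_t(z_t)\ge\lambda_tr+\mathbb EV_{t+1}(z_t)-\tfrac12\mathbb E\Delta_t(z_t).$$
Thus $\mathbb EV_t(z_t)\ge\lambda_tr+\mathbb EV_{t+1}(z_{t+1})$. Also $\mathbb EV_n(z_n)\ge\lambda_nr$. Summing gives $\theta\ge\mathbb EV_0(z_0)\ge r$, a contradiction. The theorem follows from (A). ∎

**Theorem 6** *If $p\le\theta(a,b,n)$, then $\mathbf{PEx}^a_b\langle p\rangle-\mathbf{Ex}^0_{n-1}\ne\emptyset$.*

PROOF. Let $\mathbf M_0,\mathbf M_1,\ldots$ effectively enumerate the partial computable maps from finite sequences to $N\cup\{?\}$. For each $e$ we place at most $n$ *markers* $x_1<x_2<\cdots$ and fix values $y_i\in\{1,2\}$. Put $x_0=0$.

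When $t$ markers have been placed, a *candidate* is a function with value $e$ at $0$, value $y_i$ at $x_i$ for $1\le i<t$, value $1$ or $2$ at $x_t$ if $t\ge1$, and value $0$ elsewhere. So there is one candidate if $t=0$, and there are two otherwise. Execute stages $t=0,\ldots,n-1$ in order.

> Begin stage $t$
>
> 1. Search for an initial segment $\tau$ of a candidate, with $|\tau|>x_t$, on which $\mathbf M_e$ has made at least $t+1$ conjectures.
> 2. Suppose $\tau$ is found after $s$ steps of the whole construction. If $t\ge1$, put $y_t=\tau(x_t)$. Place the marker $x_{t+1}=s+|\tau|$.
>
> End stage $t$

A marker placed after $s$ steps is at least $s$. So the set of markers is decidable, uniformly in $e$. For $v\in\{1,2\}^n$, let $h_{e,v}$ have value $e$ at $0$, value $v_i$ at each existing marker $x_i$, and value $0$ elsewhere. These functions are uniformly recursive. Let $\mathcal S$ be the class of all of them.

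Suppose $\mathbf M_e$ is a learning machine which $\mathbf{Ex}^0_{n-1}$-identifies $\mathcal S$. Let $t$ be the final number of markers for $e$. The final candidates belong to $\mathcal S$. In particular, stage $0$ must terminate, so $t\ge1$.

Both final candidates extend the segment found at stage $t-1$, on which $\mathbf M_e$ has already made at least $t$ conjectures. On neither candidate does it make $t+1$ conjectures. For $t<n$ this holds because stage $t$ does not terminate, and for $t=n$ it follows from the mind change bound. So $\mathbf M_e$ has the same final program on two different functions, a contradiction. Hence $\mathcal S\notin\mathbf{Ex}^0_{n-1}$.

A probabilistic machine learns $\mathcal S$ as follows. It draws a policy from an optimal distribution and, independently, a uniform $u\in\{1,2\}^n$. On input $f$ it uses the markers for $e=f(0)$, and it plays time $t$ of the game once it has read $f(x_t)$. For $t\ge1$, the toss preceding time $t$ counts as heads iff $u_t\ne f(x_t)$. Whenever the policy starts at time $t$, the machine conjectures $h_{e,v}$ for
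$$v=(f(x_1),\ldots,f(x_t),u_{t+1},\ldots,u_n).$$
If it meets a marker value outside $\{1,2\}$, it makes no further conjectures. Every run is Popperian and makes at most $b+1$ conjectures.

Let $f\in\mathcal S$, and let $T$ be the final number of markers for $f(0)$. The simulated tosses are fair and independent. So the player is active at time $T$ with probability at least $\theta(a,b,n)$. In that event at most $a$ heads have occurred since her last start. These heads correspond exactly to the errors of the last conjecture. ∎

Every restricted criterion lies between $\mathbf{PEx}$ and $\mathbf{Ex}$, so Theorems 5 and 6 give the following.

**Corollary 3** *Let $\mathbf J$ be a restricted criterion or $\mathbf{Ex}$. Then*
$$\mathbf{PEx}^a_b\langle p\rangle\subseteq\mathbf J^0_{b'}\iff p>\theta(a,b,b'+1).$$

We now evaluate the threshold in the cases mentioned in the introduction.

**Theorem 7**

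*(a) $\displaystyle\theta(a,0,n)=\Big(2^{-n}\sum_{k=0}^n\binom nk\Big\lceil\frac{k+1}{a+1}\Big\rceil\Big)^{-1}$.*

*(b) If $n<(a+1)(b+1)$, then $\theta(a,b,n)=1$.*

*(c) If $n=(a+1)(b+1)$, then $\displaystyle\theta(a,b,n)=1-\Big(\sum_{j=0}^{b+1}2^{j(a+1)}\Big)^{-1}$.*

PROOF. (a) Imagine a player with unlimited starts who always starts as soon as possible. Let $u_s$ be the probability that she starts at time $s$, and let $U=\sum_{s=0}^nu_s$. If the $n$ tosses include $k$ heads, she starts $\lceil(k+1)/(a+1)\rceil$ times. So the assertion is that $\theta(a,0,n)=1/U$.

Let $F(j)$ be the probability of at most $a$ heads in $j$ tosses. The imagined player is always active. Conditioning on her latest start gives
$$\sum_{s=0}^tu_sF(t-s)=1\qquad(0\le t\le n). \tag{4}$$
A player with a single start can use it at time $s$ with probability $u_s/U$. By (4), she is then active at every time with probability $1/U$.

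Conversely, put $\lambda_t=u_{n-t}/U$, so that $\sum_t\lambda_t=1$. By (4), a start at any time $s$ has expected earnings
$$\sum_{t=s}^n\lambda_tF(t-s)=1/U.$$
So under any distribution on policies, the $\lambda$-average of the probabilities of being active is at most $1/U$. Hence so is their minimum.

(b) Reaching $Z$ requires $(a+1)(b+1)$ heads. So a player who always starts at once is always active.

(c) Put $A=2^{a+1}$. For $0\le j\le b+1$, let $E_j$ be the event that, at every time before $j(a+1)$, the player was active and the toss was heads. On $E_j$ she enters time $j(a+1)$ at the inactive position $j(a+2)$. For $j\le b$,
$$\Pr[E_j\text{ and she starts at time } j(a+1)]=A\Pr[E_{j+1}].$$
Suppose she is inactive at each time with probability at most $\kappa$. Then $\Pr[E_j]\le\kappa+A\Pr[E_{j+1}]$ for $j\le b$, and $\Pr[E_{b+1}]\le\kappa$. Since $\Pr[E_0]=1$, we obtain
$$\kappa\ge\kappa_0:=(1+A+\cdots+A^{b+1})^{-1}.$$

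To attain this bound, let her start as soon as possible, with one exception. On $E_j$, for $j\le b$, she delays the start due at time $j(a+1)$ by one unit, with conditional probability $(1+A+\cdots+A^{b+1-j})^{-1}$. By induction, $\Pr[E_j]=\kappa_0(1+A+\cdots+A^{b+1-j})$. Each delay therefore has probability $\kappa_0$, and the delays fall at distinct times before $n$. She can reach $Z$ only at time $n$, on the event $E_{b+1}$, which also has probability $\kappa_0$. So at each time she is inactive with probability at most $\kappa_0$. ∎

For example, consider Popperian machines with one anomaly and no mind changes. They can always be replaced by deterministic error-free machines with $1$, $2$ or $3$ mind changes exactly when $p$ exceeds $4/5$, $2/3$ or $4/7$, respectively.

Corollary 3 and Theorem 7(c) also show that Corollary 1 fails if $\delta(a,b)$ is replaced by $2^{-(a+1)(b+1)}$. The exponential decay of $\delta(a,b)$ in $b$ is therefore unavoidable.

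## 6 Relating Reliable Classes with Popperian Classes

**Definition 5** [4, 5, 14] Let $a\in N\cup\{*\}$. A machine is $\mathbf{Ex}^a$-*reliable on* $\mathcal C$ if, whenever it converges to a program $e$ on some $f\in\mathcal C$, we have $\varphi_e=^af$. The collection of classes $\mathbf{Ex}^a$-identified by such machines is denoted $\mathbf R_{\mathcal C}\mathbf{Ex}^a$.

For $\mathcal C\in\{\mathcal R,\mathcal T\}$, Open Question 1 of [5] asks whether $\mathbf R_{\mathcal C}\mathbf{Ex}-\mathbf P^*_{\mathcal R}\mathbf{Ex}$ is nonempty. Open Question 2 asks the same about $\mathbf R_{\mathcal C}\mathbf{Ex}^a-\mathbf P^*_{\mathcal R}\mathbf{Bc}^m$.

We answer both by the standard technique of amalgamating programs (see [6, 15]). Each mind change is made to enlarge the range of programs considered. If the given machine changes its mind infinitely often on a recursive function, this range eventually includes a program for that function.

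**Theorem 8**

*(a) $\mathbf R_{\mathcal R}\mathbf{Ex}=\mathbf P^*_{\mathcal R}\mathbf{Ex}$.*

*(b) $\mathbf R_{\mathcal R}\mathbf{Ex}^*\subsetneq\mathbf P^*_{\mathcal R}\mathbf{Bc}$.*

PROOF. The inclusion $\mathbf P^*_{\mathcal R}\mathbf{Ex}\subseteq\mathbf R_{\mathcal R}\mathbf{Ex}$ is [5, Theorem 33]. Also, $\mathbf P^*_{\mathcal T}\mathbf{Bc}-\mathbf{Ex}^*\neq\emptyset$ by [5, Theorem 20], so the two sides of (b) differ. It remains to prove the inclusions from left to right.

For a finite set $P$ of programs, let $\mathrm{amal}(P,\sigma)$ be the following program, obtained computably from $\sigma$ and the canonical index of $P$. On input $x<|\sigma|$ it outputs $\sigma(x)$. On other inputs it runs the members of $P$ in parallel and outputs the first value found. It is total whenever $P$ contains a total program. Put
$$\mathrm{err}(i,\sigma)=\mathrm{card}\{x<|\sigma| \mid \Phi_i(x)\le|\sigma|\text{ and }\varphi_i(x)\ne\sigma(x)\}.$$

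Let $\mathbf M$ be $\mathbf{Ex}^*$-reliable on $\mathcal R$, and let $c(\sigma)$ count its mind changes on $\sigma$. We define machines $\mathbf M'$ and $\mathbf M''$. Both output ? when $\mathbf M$ does. If $\mathbf M(\sigma)=e\in N$, put
$$P(\sigma)=\{i\le e+c(\sigma)\mid\mathrm{err}(i,\sigma)\le\mathrm{err}(e,\sigma)\},$$
$$\mathbf M'(\sigma)=\mathrm{amal}(P(\sigma),\emptyset),\qquad\mathbf M''(\sigma)=\mathrm{amal}(P(\sigma),\sigma).$$
Let $f\in\mathcal R$.

*Case 1: $\mathbf M$ makes no conjecture on $f$.*

Then neither new machine makes one.

*Case 2: $\mathbf M$ changes its mind infinitely often on $f$.*

Fix a program $i$ for $f$. We have $\mathrm{err}(i,f[n])=0$ for all $n$, and $c(f[n])\to\infty$. So $i\in P(f[n])$ for almost all $n$. Almost all outputs of both machines are therefore total programs.

*Case 3: $\mathbf M$ converges on $f$ to $e$.*

By reliability, $\varphi_e=^*f$. Let $k$ be the number of arguments at which $\varphi_e$ converges to a wrong value. The bound $e+c(f[n])$ stabilizes, and each $\mathrm{err}(i,f[n])$ is nondecreasing in $n$. Hence $P(f[n])$ stabilizes at a finite set $P$. This set contains $e$, and each of its members converges to a wrong value at no more than $k$ arguments.

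For large $n$, all these wrong values lie below $n$, and so do all arguments at which $\varphi_e$ diverges. Then $\mathbf M''(f[n])$ computes $f$. If $\mathbf M$ is in fact $\mathbf{Ex}^0$-reliable on $\mathcal R$, then $k=0$ and $\varphi_e=f$. In that case $\mathbf M'$ converges to $\mathrm{amal}(P,\emptyset)$, which computes $f$.

Every function identified by $\mathbf M$ falls under Case 3. Thus $\mathbf M'$ witnesses the inclusion in (a), and $\mathbf M''$ witnesses the inclusion in (b). ∎

Reliability on $\mathcal T$ implies reliability on $\mathcal R$. So both questions have negative answers, for all values of their parameters.

**Corollary 4** *Let $\mathcal C\in\{\mathcal R,\mathcal T\}$, $a\in N\cup\{*\}$ and $m\in N$. Then $\mathbf R_{\mathcal C}\mathbf{Ex}\subseteq\mathbf P^*_{\mathcal R}\mathbf{Ex}$ and $\mathbf R_{\mathcal C}\mathbf{Ex}^a\subseteq\mathbf P^*_{\mathcal R}\mathbf{Bc}^m$.*

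Theorem 8 has no analogue with $\mathcal T$ in place of $\mathcal R$, since $\mathbf R_{\mathcal T}\mathbf{Ex}-\mathbf P^*_{\mathcal T}\mathbf{Bc}^*\ne\emptyset$ [5, Theorem 43].

Two quantitative gaps remain. The recursion in Lemma 1 makes $1/\beta_a$ grow like an exponential tower, whereas the obstruction from Theorem 7 is only exponential. Also, when $a'>0$ and $p<1-\delta(a,b)$, we have determined the tradeoff only within the factor of Corollary 2.

**Open Question 1** *Does Theorem 2 hold with $\delta(a,b)=2^{-O((a+1)(b+1))}$?*

**Open Question 2** *For $a'>0$, exactly which $p$ satisfy $\mathbf{PEx}^a_b\langle p\rangle\subseteq\mathbf{PEx}^{a'}_{b'}$?*

## References

[1] J. Abernethy, J. Langford, and M. K. Warmuth. Continuous experts and the binning algorithm. In *Proceedings of the 19th Annual Conference on Learning Theory*, 2006.

[2] N. Alon, Z. Jin, and B. Sudakov. The Helly number of Hamming balls and related problems. arXiv:2405.10275, 2024.

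[3] A. Ambainis. Probabilistic and team PFIN-type learning: General properties. arXiv:cs/0504001, 2005.

[4] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[5] J. Case, S. Jain, and S. Ngo Manguelle. Refinements of inductive inference by Popperian and reliable machines. *Kybernetika*, 30(1):23–52, 1994. Results are numbered as in the authors' version dated May 12, 2012.

[6] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[7] N. Cesa-Bianchi, Y. Freund, D. P. Helmbold, and M. K. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 25:71–110, 1996.

[8] R. Daley and B. Kalyanasundaram. Probabilistic and pluralistic learners with mind changes. In *Mathematical Foundations of Computer Science*, 1992.

[9] R. Daley and B. Kalyanasundaram. Capabilities of probabilistic learners with bounded mind changes. In *Proceedings of the Sixth Annual Conference on Computational Learning Theory*, pages 182–191, 1993.

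[10] R. Daley, B. Kalyanasundaram, and M. Velauthapillai. The power of probabilism in Popperian FINite learning. *Journal of Experimental and Theoretical Artificial Intelligence*, 6:41–62, 1994.

[11] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

[12] R. Freivalds. Finite identification of general recursive functions by probabilistic strategies. In *Fundamentals of Computation Theory*. Akademie-Verlag, Berlin, 1979.

[13] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[14] E. Minicozzi. Some natural properties of strong identification in inductive inference. *Theoretical Computer Science*, 2:345–360, 1976.

[15] L. Pitt and C. Smith. Probability and plurality for aggregations of learning machines. *Information and Computation*, 77:77–92, 1988.

[16] M. Velauthapillai. Inductive inference with bounded number of mind changes. In *Proceedings of the Second Annual Workshop on Computational Learning Theory*, 1989.

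[17] R. Wiehagen, R. Freivalds, and E. Kinber. On the power of probabilistic strategies in inductive inference. *Theoretical Computer Science*, 28:111–133, 1984.
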